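# The basin of the optimum in the norm-oriented graph of a random zonotope

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maximizing a positive semidefinite quadratic form of rank $d$ in $n$ zero-one variables amounts to finding a point of largest norm in a zonotope. A natural heuristic follows edges of the zonotope as long as the norm increases. We ask from how many extreme points the optimum can be reached in this way. For fixed $d\ge2$ and independent generators uniform on the unit sphere, we prove that this number is bounded in probability, although there are $\Theta(n^{d-1})$ extreme points. The probability that it exceeds $k$ decays at least as fast as a power of $k$, and no faster than another power when $n$ is large. The upper bound extends to walks on the extreme points that allow bounded jumps and bounded losses. On these instances the heuristic therefore needs $\Omega(n^{d-1})$ random restarts, whatever its pivot rule.

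## 1 Introduction

Let $V$ be a $d\times n$ matrix with columns $v^1,\dots,v^n$, where $d$ is fixed. The fixed-rank convex zero-one quadratic problem is

$$f^*=\max\{\,\|Vx\|^2 : x\in\{0,1\}^n\}.$$

Allemand, Fukuda, Liebling and Steiner [1] solved it in polynomial time by searching the $O(n^{d-1})$ extreme points of the zonotope $Z=V[0,1]^n$. The problem is now known to be W[1]-hard in the parameter $d$ [5, 7].

Ferrez, Fukuda and Liebling [8] made the enumeration practical. They also proposed a heuristic, which starts at a random extreme point and moves to adjacent ones of larger norm until it is stuck. They tested it on seven instances with $n\le70$, obtained by scaling and rounding random unit vectors. It found the optimum in five to nine runs out of ten, and they called for an analysis of such randomized methods.

We ask a question that does not depend on how the next point is chosen: *from how many extreme points can the optimum be reached at all?* For independent uniform unit generators, without rounding, the answer is a number that stays bounded in probability as $n\to\infty$. Even a pivot rule that knows the optimum improves on blind sampling of extreme points only by a bounded factor.

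To our knowledge, it was not known even that the success probability of the heuristic tends to zero. Blind sampling is analyzed in [13]. Bovier, van Enter and Niederhauser [3] studied a related isotropic model, the Hopfield model with two Gaussian patterns. There too a direction is selected by fluctuations alone, but their results concern equilibrium states. Monotone paths to the optimum and basins of attraction have been studied for random functions on the hypercube [9]. Experiments in that setting indicate that higher peaks have larger basins [14].

The results are stated in Section 2. In Section 3 we show that the hyperplane arrangement dual to $Z$ is well distributed near the optimal direction, even though this direction depends on all the generators. In Section 4 we show that the optimum is usually enclosed by a small moat, that is, a low ring with a higher ring around it. The main point is that a moat can be dug by slightly moving generators which the optimal solution does not use, and that this leaves the optimum in place. Section 5 gives the lower bound.

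Three general ideas are borrowed. Lemma 3.1 is an isolation argument in the style of [12, 2]. Perturbing many variables slightly, at a bounded cost in probability, is a Mermin–Wagner type device, see [4]. Counting the ways to insert a local pattern goes back to Kesten [10].

## 2 Random zonotopes and the basin of the optimum

Throughout, $d\ge2$ is fixed, $n\ge d$, and $v^1,\dots,v^n$ are independent and uniform on the unit sphere $S\subset\mathbb R^d$. The hyperplanes $(v^j)^\perp$ cut $S$ into open *cells*. The cell containing $u$ corresponds to the extreme point $\sum\{v^j:(v^j,u)>0\}$, and its closure is the set of unit outer normals at that point. Almost surely all edges of $Z$ have length one, and there are $2\sum_{i<d}\binom{n-1}{i}=\Theta(n^{d-1})$ extreme points, see [8].

The *norm-oriented graph* [8] directs each edge of $Z$ toward its endpoint of larger norm. A *sink* is an extreme point with no neighbor of larger norm. The *basin* $B$ is the set of extreme points from which a directed path, possibly of length zero, leads to an optimum.

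**Theorem 2.1** *There is a constant $A=A(d)$ such that, for all $k\ge2$,*

1. *$\mathbb P(|B|>k)\le 2k^{-1/A}$ for every $n\ge d$;*
2. *$\mathbb P(|B|>k)\ge k^{-A}$ for every $n\ge k^A$.*

The first part holds for a wider class of walks. A sequence $z_0,z_1,\dots$ of extreme points is a *$k$-relaxed path* if

$$\|z_{i+1}-z_i\|\le k\quad\text{for all } i,\qquad \|z_j\|^2\ge\|z_i\|^2-k\quad\text{for all } i<j.$$

Let $B_k$ be the set of starting points of $k$-relaxed paths that end at a point $z$ with $\|z\|^2\ge f^*-k$. These sets increase with $k$, and almost surely $B\subseteq B_1$.

**Theorem 2.2** *There is a constant $A=A(d)$ such that, for all $n\ge d$ and $k\ge2$, the following holds with probability at least $1-1/k$. The set $B_k$ has at most $k^A$ points, and their cells cover at most a fraction $k^A/n^{d-1}$ of the sphere.*

Part 1 of Theorem 2.1 follows by using $k^{1/A}$ in place of $k$; it is trivial if $k^{1/A}<2$. A union bound gives the following.

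**Corollary 2.3** *With probability at least $1-1/k$, the instance has the following property. Draw $N$ starting points, each either a uniform extreme point or the extreme point of the cell containing a uniform direction. The probability that some $k$-relaxed path from one of them attains a value of at least $f^*-k$ is $O(Nk^A/n^{d-1})$.*

The letters $c,C$ denote positive constants that may change from line to line. They depend only on $d$, as do the constants in $O(\cdot)$. We use a parameter $\ell$ that always satisfies

$$\ell_0\le\ell\le n^{1/10},$$

where $\ell_0=\ell_0(d)$ is sufficiently large and is chosen after the other constants of the construction. A term $o(1)$ tends to zero as $\ell\to\infty$, uniformly in everything but $d$.

### The support function

The support function of $Z$ is $h(u)=\sum_j(v^j,u)_+$. Write $\hat z=z/\|z\|$. If $u$ is a unit outer normal at $z\ne0$, then

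$$h(u)\le\|z\|\le h(\hat z).\tag{2.1}$$

Thus $R=\sqrt{f^*}$ is the maximum of $h$ on $S$, and the maximizers are the directions of the optima. Let $z^*=Vx^*=Ru^*$ be an optimum.

Fix a maximal $(1/n)$-separated set $\mathcal P\subset S$, and let $p^*$ be the point of $\mathcal P$ nearest to $u^*$. All ties are broken by fixed rules. We have $|\mathcal P|\le Cn^{d-1}$ and $\|p^*-u^*\|\le1/n$.

Put $\kappa=\mathbb E(v^1,u)_+$ for $u\in S$. By compactness there is $c_0>0$ such that, for all $u,u'\in S$ with $\|u-u'\|\ge1/4$, the set

$$\{v\in S: 0<(v,u)\le1/2,\ (v,u')<-c_0\}\tag{2.2}$$

has probability at least $2c_0$. We call $V$ *regular* if

- $|h(u)-\kappa n|\le n^{3/4}$ for all $u\in S$;
- each set (2.2) contains at least $c_0n$ generators;
- the optimum is unique, no two generators are parallel, and none is parallel or orthogonal to a point of $\mathcal P$.

The instance is regular with probability at least $1-C/n$. The first condition follows from Hoeffding's inequality on $\mathcal P$, as $h$ is $n$-Lipschitz. The second follows from (E1) below. For uniqueness, let $x\ne x'$, where $x$ has at least two ones. Then $\|Vx\|^2-\|Vx'\|^2$ is a nonzero analytic function on $S^n$, so it vanishes with probability zero. This suffices when $R>1$. The remaining conditions hold almost surely.

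### Local coordinates

Fix $p\in\mathcal P$ and write each generator as

$$v=b\cos\theta-p\sin\theta,\qquad s=n\int_0^\theta\cos^{d-2}t\,dt,$$

where $b$ is a unit vector of $p^\perp$ and $|\theta|<\pi/2$. We call $s$ the *offset*, and write $(s_j,b_j)$ for the coordinates of $v^j$.

The two coordinates are independent. The vector $b$ has the uniform law $\nu$, and $s$ is uniform with density $\lambda/n$, where $\lambda=(d-1)\kappa$. Hence the pairs $(s_j,b_j)$ have intensity $\mu=\lambda\,ds\otimes\nu$, and

$$\lambda\int(b,y)^2\,d\nu=\kappa\|y\|^2\qquad(y\in p^\perp).$$

For $y\in p^\perp$ put

$$w(y)=\sqrt{1+\|y\|^2/n^2},\qquad u(y)=\frac{p+y/n}{w(y)},\qquad \operatorname{Cap}(p,t)=\{u(y):\|y\|\le t\}.$$

If $\|y\|,\|y'\|\le n$, the angle between $u(y)$ and $u(y')$ is at least $\|y-y'\|/(2n)$. If $\|y\|\le\ell^5$, then $w(y)=1+O(1/n)$. The hyperplane $v^\perp$ meets $\operatorname{Cap}(p,t)$ exactly when $n|\tan\theta|\le t$, and we always have $n|\tan\theta|\ge|s|$.

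Let $z_p=\sum\{v^j:s_j<0\}$ be the extreme point of the cell containing $p$. Applying $a_+=a+(-a)_+$ to the terms with $s_j<0$, we get

$$n\,w(y)\,h(u(y))=n\,h(p)+(z_p,y)+\sum_j\omega(s_j,b_j,y),\tag{2.3}$$

where

$$\omega(s,b,y)=\cos\theta\,\bigl(\operatorname{sgn}(s)(b,y)-n|\tan\theta|\bigr)_+.$$

The function $\omega$ vanishes when $|s|\ge\|y\|$, and it does not increase as $s$ moves away from zero. By Taylor expansion,

$$\omega(s,b,y)=\bigl(\operatorname{sgn}(s)(b,y)-|s|\bigr)_++O(1/n)\qquad(|s|\le\ell,\ \|y\|\le\ell^5).\tag{2.4}$$

For $p=p^*$, the inequalities $R\,(u^*,p)\le h(p)$ and $\|z_p\|\le R\le n$ give $\|z_p\|^2-h(p)^2\le1$, and

$$n\,h(p)\ge nR-1,\qquad |(z_p,y)|\le\|y\|.\tag{2.5}$$

### Probabilistic tools

Besides the inequalities of Hoeffding and Bernstein, we use three standard facts. In the first two, $\mathcal W$ is a class of intersections of boundedly many halfspaces of $\mathbb R^d$, and so has bounded VC dimension.

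**(E1)** [6, Chapters 12 and 13]. The class $\mathcal W$ cuts at most $(N+1)^C$ subsets out of any $N$ points. For $N$ independent, identically distributed points, the probability that the count in some $W\in\mathcal W$ differs from its mean by more than $t$ is at most $8(N+1)^Ce^{-t^2/(32N)}$.

**(E2)** [15, Sections 2.2 and 2.6]. For fixed points $\xi_1,\dots,\xi_N$ and independent uniform signs $\epsilon_j$,
$$\mathbb E\sup_{W\in\mathcal W}\Bigl(\sum_j\epsilon_j1_W(\xi_j)\Bigr)^2\le CN.$$

**(E3)** (Talagrand's inequality, in the form of [11].) Let the $\xi_j$ be independent, and let $X=\sup_\varphi|\sum_j(\varphi(\xi_j)-\mathbb E\varphi(\xi_j))|$. Here $\varphi$ ranges over a countable class with $|\varphi|\le\delta$ and $\sum_j\operatorname{Var}\varphi(\xi_j)\le\sigma^2$. Then, for $t>0$,
$$\mathbb P\bigl(X>2\,\mathbb EX+C(\sigma\sqrt t+\delta t)\bigr)\le e^{-t}.$$

All suprema below can be taken over countable subclasses.

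## 3 The arrangement near the optimum

A union bound over $\mathcal P$ would cost a factor $n^{d-1}$. In this section we reduce the cost to a power of $\ell$.

### Isolation

We call $V$ *$\ell$-isolated* if it is regular and $h(u)<R-\ell^3/n$ for all $u\in S\setminus\operatorname{Cap}(p^*,\ell^5)$.

**Lemma 3.1** *The instance is $\ell$-isolated with probability at least $1-C/\ell$.*

**Proof.** Put $\eta=\ell^3/n$. For $a\in\{0,1\}$, let $R_j^a$ be the maximum of $\|Vx\|$ subject to $x_j=a$. Call $j$ *critical* if $|R_j^1-R_j^0|\le\eta$ and $R_j^1$ is attained at a point whose direction $u$ satisfies $|(v^j,u)|\le1/2$.

We first show that $j$ is critical with probability $O(\eta)$. Fix the other generators. Then $R_j^0$ is a constant, and $R_j^1=F(v^j)$ for a function $F$. If $v$ is a critical position of $v^j$, with direction $u$ as above, then $F(v')\ge F(v)+(u,v'-v)$ for all $v'$. Since
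$$\sum_{i<i'}(u_iv_{i'}-u_{i'}v_i)^2=1-(u,v)^2\ge3/4,$$
there is an oriented coordinate plane whose rotations $O_t$ satisfy
$$F(O_tv)\ge F(v)+ct-t^2/2\qquad(t\ge0).$$
Hence $O_tv$ is not critical for $4\eta/c<t<c$. On each orbit of these rotations, the critical positions associated with this oriented plane therefore have relative measure $O(\eta)$. Summing over the planes proves the claim.

By Markov's inequality, with probability at least $1-C/\ell$ the instance is regular and at most $\ell^4$ indices are critical. Assume this. Call $x$ *near-optimal* if $\|Vx\|\ge R-\eta$. If $u$ is then the direction of $Vx$, flipping $x_j$ shows that
$$x_j=0\ \Rightarrow\ (v^j,u)\le\eta,\qquad x_j=1\ \Rightarrow\ (v^j,u)\ge-\eta.\tag{3.1}$$
For $x^*$ this holds with $0$ in place of $\eta$. Also, if $x_j\ne x_j^*$, then both $R_j^0$ and $R_j^1$ lie in $[R-\eta,R]$.

Suppose that $\|u-u^*\|\ge1/4$. At least $c_0n>\ell^4$ indices satisfy $0<(v^j,u^*)\le1/2$ and $(v^j,u)<-c_0$. By (3.1) they have $x_j^*=1$ and $x_j=0$, so they are critical, a contradiction. Thus all near-optimal directions lie within $1/4$ of $u^*$.

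Now let $x$ be near-optimal and $x_j\ne x_j^*$. Choose maximizers for $R_j^0$ and $R_j^1$, one of them being $x^*$, and let $u^0,u^1$ be their directions. Then $\|u^0-u^1\|\le1/4$, and (3.1) gives $-\eta\le(v^j,u^1)\le\eta+1/4$. So $j$ is critical. It follows that $\|Vx-z^*\|\le\ell^4$.

Finally, let $u\in S$ satisfy $h(u)\ge R-\eta$, and choose $z=Vx$ with $(z,u)=h(u)$. Then $x$ is near-optimal, so $\|\hat z-u^*\|\le2\ell^4/R$. Moreover $(\hat z,u)\ge1-\eta/R$. Hence $\|u-p^*\|=O(\ell^4/n)$, and $u\in\operatorname{Cap}(p^*,\ell^5)$. ∎

### Equidistribution

The *band* at $p$ consists of the generators with $|s_j|\le\ell$. Let $U(p,\ell)$ be the event that
$$\bigl|\#\{j:|s_j|\le\ell,\ b_j\in\Gamma\}-2\lambda\ell\,\nu(\Gamma)\bigr|\le\ell^{3/4}$$
for all open or closed affine halfspaces $\Gamma$ of $p^\perp$. On this event the band has $O(\ell)$ members. If $V'$ arises from such a $V$ by changing offsets within $[-\ell,\ell]$, then
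$$\sum_j\|v'^j-v^j\|=O(\ell^2/n),\qquad \max_S|h'-h|=O(\ell^2/n).\tag{3.2}$$
If in addition $V$ is $\ell$-isolated and $p=p^*$, all maximizers of $h'$ lie in $\operatorname{Cap}(p,\ell^5)$.

Let $\mathcal F(p,\ell)$ be the $\sigma$-field generated by all $b_j$, the set of indices in the band, and the offsets outside the band. It contains $U(p,\ell)$. Given $\mathcal F(p,\ell)$, the offsets in the band are independent and uniform on $[-\ell,\ell]$.

**Lemma 3.2** *Let $E_p$, $p\in\mathcal P$, be events such that $\mathbb P(E_p\mid\mathcal F(p,\ell))\le\ell^{-5d}$ on $U(p,\ell)$. Then $\mathbb P(U(p^*,\ell)\cap E_{p^*})\le C/\ell$.*

**Proof.** Fix $p$, and obtain $V'$ by resampling the offsets in the band. Then $V'$ has the law of $V$, and the two are independent given $\mathcal F(p,\ell)$. By the remark after (3.2),
$$\begin{aligned}
\mathbb P\bigl(V\text{ is $\ell$-isolated},\ p^*=p,\ V\in U(p,\ell)\cap E_p\bigr)
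&\le\mathbb P\bigl(V\in U(p,\ell)\cap E_p,\ u^*(V')\in\operatorname{Cap}(p,\ell^5)\bigr)\\
&\le\ell^{-5d}\,\mathbb P\bigl(u^*\in\operatorname{Cap}(p,\ell^5)\bigr).
\end{aligned}$$
Each direction lies in $O(\ell^{5(d-1)})$ of these caps. Sum over $p$ and apply Lemma 3.1. ∎

**Lemma 3.3** *The event $U(p^*,\ell)$ has probability at least $1-C/\ell$.*

**Proof.** Let $\pi(\ell)$ be the probability of failure. For a fixed $p$, Bernstein's inequality for the size of the band and (E1) for its vectors $b_j$ show that $U(p,\ell)$ fails with probability at most $\ell^Ce^{-c\sqrt\ell}$. If $\ell^2>n^{1/10}$, a union bound over $\mathcal P$ gives $\pi(\ell)\le C/\ell$.

Otherwise, condition on $\mathcal F(p,\ell^2)$ and assume $U(p,\ell^2)$. Each member of the wider band lies in the narrower band independently with probability $1/\ell$. The count in the definition of $U(p,\ell)$ thus has conditional mean within $\ell^{1/2}$ of $2\lambda\ell\,\nu(\Gamma)$. By (E1), only $\ell^C$ different index sets arise as $\Gamma$ varies. Bernstein's inequality bounds the conditional probability of failure by $\ell^Ce^{-c\sqrt\ell}\le\ell^{-10d}$.

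Lemma 3.2, applied with $\ell^2$, gives $\pi(\ell)\le\pi(\ell^2)+C/\ell^2$. Iterate this until the first case applies. ∎

A *test set of size $r$* is a set $W=\{(s,b)\in\Gamma:s\in I\}$, where $I\subseteq[-r,r]$ is an interval and $\Gamma$ is an open or closed affine halfspace of $\mathbb R\times p^\perp$. Let $N(W)$ be the number of pairs $(s_j,b_j)$ in $W$, and put
$$Y(r)=r^{-1/2}\sup_W|N(W)-\mu(W)|,$$
the supremum being over test sets of size $r$. Let $\mathcal D$ be the set of powers of two in $[\ln\ell,\sqrt\ell\,]$.

**Proposition 3.4** *There is a constant $K=K(d)$ such that the following holds with probability at least $1-C/\ell$. The instance is $\ell$-isolated, $U(p^*,\ell)$ occurs, and at $p=p^*$,*
$$\sum_{r\in\mathcal D}Y(r)^2\le K\ln\ell.\tag{3.3}$$

We call such an instance *$\ell$-typical*.

**Proof.** Fix $p$, condition on $\mathcal F(p,\ell)$, and assume $U(p,\ell)$. For fixed $s$, the section of a test set is cut out by a halfspace. So for $r\in\mathcal D$, the conditional mean of $N(W)$ is within $r\ell^{-1/4}\le\sqrt r$ of $\mu(W)$. Hence $Y(r)\le Y^\circ(r)+1$, where $Y^\circ$ is defined with the conditional mean in place of $\mu$.

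The expected number of offsets in $[-r,r]$ is $O(r)$. Symmetrization and (E2) therefore give $\mathbb EY^\circ(r)^2\le C$. Thus $X=(\sum_rY^\circ(r)^2)^{1/2}$ has mean $O(\sqrt{\ln\ell})$.

The variable $X$ is a supremum as in (E3), over the functions
$$\varphi=\sum_{r\in\mathcal D}\alpha_r\,r^{-1/2}\,1_{W_r},\qquad\sum_r\alpha_r^2\le1,$$
where $W_r$ is a test set of size $r$. These functions satisfy $|\varphi|\le(2/\ln\ell)^{1/2}$ and
$$\sum_j\mathbb E\varphi(s_j,b_j)^2\le C\sum_{r,r'}|\alpha_r\alpha_{r'}|\frac{\min(r,r')}{\sqrt{rr'}}\le C.$$
By (E3) with $t=5d\ln\ell$, the bound (3.3) fails with conditional probability at most $\ell^{-5d}$, for a suitable $K$. Now apply Lemmas 3.1–3.3. ∎

**Lemma 3.5** *Let $V$ be $\ell$-typical, $p=p^*$ and $r\in\mathcal D$. Then*
$$n\,(R-h(u))\le(2Y(r)+2)\,r^{3/2}\qquad\text{for all }u\in\operatorname{Cap}(p,r).$$

**Proof.** Let $\|y\|\le r$. The function $(\operatorname{sgn}(s)(b,y)-|s|)_+$ has values in $[0,r]$ and $\mu$-integral $\kappa\|y\|^2/2$. Each of its strict superlevel sets is a disjoint union of two test sets of size $r$. By (2.3)–(2.5),
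$$n\,w(y)\,h(u(y))\ge nR-1-r+\kappa\|y\|^2/2-2Y(r)r^{3/2}-o(1).$$
Regularity gives $n\,w(y)R\le nR+\kappa\|y\|^2/2+o(1)$. Subtract, and use $w(y)\ge1$. ∎

## 4 Moats around the optimum

In this section we prove Theorem 2.2. Coordinates are taken at $p=p^*$.

Let $\beta=(b,e)$, where $b$ has law $\nu$ and $e$ is a unit vector of $p^\perp$. Put $q=\mathbb P(\beta\ge2/3)>0$. Fix a smooth function $\Psi$ that equals $0$ on $(-\infty,1]$, equals $1$ on $[2,5]$, equals $q/4$ on $[6,\infty)$, and is monotone on $[1,2]$ and on $[5,6]$.

The function $\Phi(t)=\mathbb E\Psi(t\beta)$ has values in $[0,1]$ and tends to $q/8$ as $t\to\infty$. Hence there is $H\ge6$ such that
$$\Phi\ge q\ \text{ on }[3,4],\qquad\Phi\ge q^2/4\ \text{ on }[3,\infty),\qquad\Phi\le q/4\ \text{ on }[H,\infty).\tag{4.1}$$

Define the *depth* at scale $r$ by
$$D(r)=\frac{n}{r^{3/2}}\Bigl(\min_{Hr\le\|y\|\le(H+3)r}h(u(y))-\max_{3r\le\|y\|\le4r}h(u(y))\Bigr).$$
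There is a *moat* at scale $r$ if $D(r)\ge1$.

Fix a power of two $L\ge H+3$ with $4/(L^{3/2}-1)\le q/8$. For an integer $m$ we take
$$\ell=L^{4m},\qquad r_i=L^{m+i-1}\quad(i=1,\dots,m).$$
Then $r_i\ge\ell^{1/4}$ and $Lr_i\in\mathcal D$.

### A moat cannot be crossed

**Lemma 4.1** *Let $V$ be $\ell$-typical with a moat at scale $r=r_i$, and let $k\le\sqrt r$. If a $k$-relaxed path ends at a point with direction in $\operatorname{Cap}(p,r)$, then the cell of its starting point is contained in $\operatorname{Cap}(p,Lr)$.*

**Proof.** By Lemma 3.5 and (3.3), we have $h\ge R-r^{7/4}/n$ on $\operatorname{Cap}(p,Lr)$. Put $\alpha=r/(2n)$.

Let $z$ be an extreme point with $\hat z=u(y)$ and $\|y\|\le(H+2)r$. We claim that each unit outer normal at $z$ has the form $u(y')$ with $\|y'-y\|\le r$. Consider the convex function $h$ on the affine hyperplane $\Pi=\{a:(a,\hat z)=1\}$. At the points of $\Pi$ that make an angle $\alpha$ with $\hat z$,
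$$h\ge\frac{R-r^{7/4}/n}{\cos\alpha}>R\ge h(\hat z),$$
because $R(1-\cos\alpha)\ge cr^2/n$. By convexity, $h>R$ at all larger angles too. Since $h>0$ on $S$, the ray of each outer normal at $z$ meets $\Pi$, and it does so at a point where $h=\|z\|\le R$. Its angle with $\hat z$ is thus less than $\alpha$, which proves the claim.

All extreme points have norm at least $\kappa n/2$. One step of the path therefore changes the direction by an angle $O(k/n)<\alpha$. Suppose that the path starts with a direction outside $\operatorname{Cap}(p,(H+2)r)$. Then it visits a point $z$ whose direction has $(H+1)r\le\|y\|\le(H+2)r$. Later it visits a point $z'$ whose direction has $3r\le\|y\|\le4r$.

By the claim, (2.1) and $D(r)\ge1$, we have $\|z\|-\|z'\|\ge r^{3/2}/n$. So $\|z\|^2-\|z'\|^2\ge\kappa r^{3/2}>k$, a contradiction. The starting direction thus lies in $\operatorname{Cap}(p,(H+2)r)$, and the claim completes the proof. ∎

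### Digging moats

**Proposition 4.2** *Let $\Omega$ be the set of $\ell$-typical instances with no moat at any of the scales $r_1,\dots,r_m$. Then $\mathbb P(\Omega)\le e^{-\gamma m}$ for a constant $\gamma=\gamma(d)>0$.*

**Proof.** Let $V\in\Omega$. Call $i$ *good* if $Y(Lr_i)^2\le8K\ln L$. By (3.3), at least $m/2$ indices are good. For a good $i$, Lemma 3.5 gives $D(r_i)\ge-K_1$ with a constant $K_1>0$. Fix $M\ge1$ such that $\lambda Mq^2\ge8(K_1+3)$.

For $r=r_i$ define
$$\tau_i(s)=s+M\sqrt r\,\Psi'(s/r).$$
Since $\ell$ is large, $|\tau_i'-1|\le1/2$. So $\tau_i$ is a diffeomorphism that preserves each of the intervals $[r,2r]$ and $[5r,6r]$ and fixes all other points. On $[r,2r]$ it satisfies $\tau_i(s)\ge s$.

To *dig at $i$* is to apply $\tau_i$ to all offsets, keeping the $b_j$. This changes neither $h(p)$ nor $z_p$. Let $\Delta_i(y)$ be the resulting change of $n\,h(u(y))$. Different indices move disjoint sets of generators, so these changes add up.

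*1. The shape of the change.* We show that, for good $i$ and $\|y\|\le\ell^5$,
$$\bigl|\Delta_i(y)+\lambda Mr^{3/2}\,\Phi(\|y\|/r)\bigr|\le r^{3/2}.\tag{4.2}$$
Put $a_j=(b_j,y)$ and $\delta=M\sqrt r\max|\Psi'|$. We have
$$(a_j-\tau_i(s_j))_+-(a_j-s_j)_+=-M\sqrt r\,\Psi'(s_j/r)\,1[s_j<a_j],$$
unless $s_j\in[r,6r]$ and $|a_j-s_j|\le\delta$. In that case the two sides differ by at most $2\delta$. The exceptional set is a difference of two nested test sets and has measure at most $2\lambda\delta$. It contains $O(M\sqrt r)$ generators, so the total error is $O(M^2r)$.

The identity
$$\Psi'(s/r)=\int_1^6\Psi''(t)\,1[tr\le s\le6r]\,dt\tag{4.3}$$
expresses the remaining sum through counts of test sets. It gives
$$\sum_j\Psi'(s_j/r)\,1[s_j<a_j]=\lambda r\,\Phi(\|y\|/r)+O(\sqrt r).$$
With (2.3) and (2.4), the left side of (4.2) is $O(M^2r)$. This is at most $r^{3/2}$ because $r\ge\ell^{1/4}$.

*2. The optimum stays in place.* For $\|y\|\le r$, we have $\Delta_i(y)=0$. For $\|y\|\le5r$, only the offsets in $[r,2r]$ contribute to the change. They do not decrease, so $\Delta_i(y)\le0$. For $5r\le\|y\|\le\ell^5$ and good $i$, we get $\Delta_i(y)\le0$ from (4.1), (4.2) and the choice of $M$.

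Let $V'$ arise by digging at a set $J$ of good indices. Then $h'\le h$ on $\operatorname{Cap}(p,\ell^5)$, and $h'(u^*)=R$ because $u^*\in\operatorname{Cap}(p,2)$. By (3.2) and isolation, $h'<R$ outside $\operatorname{Cap}(p,\ell^5)$. Hence $u^*$ is the unique maximizer of $h'$, and $p^*(V')=p$.

*3. The set $J$ can be read off from $V'$.* Consider $D(r_i)$. Digging at a larger index does not affect it, since $(H+3)r_i\le r_{i+1}$. By (4.2), digging at smaller good indices changes it by at most
$$2r_i^{-3/2}\sum_{i'<i}2\lambda Mr_{i'}^{3/2}\le\frac{4\lambda M}{L^{3/2}-1}\le\frac{\lambda Mq}{8}.$$
Digging at a good $i$ itself increases it by at least $3\lambda Mq/4-2$, by (4.1) and (4.2). The depths of $V'$ therefore satisfy
$$\begin{aligned}
D(r_i)&\ge-K_1-2+5\lambda Mq/8>\lambda Mq/2&&(i\in J),\\
D(r_i)&<1+\lambda Mq/8<\lambda Mq/2&&(i\notin J).
\end{aligned}$$

*4. The cost in probability.* The offsets are uniform, so digging at $i$ has Jacobian $\prod_j\tau_i'(s_j)$. Since $\ln(1+t)\ge t-t^2$ for $|t|\le1/2$, its logarithm is at least
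$$Mr^{-1/2}\sum_j\Psi''(s_j/r)-M^2r^{-1}\sum_j\Psi''(s_j/r)^2.$$
For good $i$, the first sum is $O(\sqrt r)$, by the analogue of (4.3) for $\Psi''$ and by $\int\Psi''=0$. The second sum is $O(r)$. So the Jacobian is at least a constant $c_1>0$.

*5. Counting.* For $J\subseteq\{1,\dots,m\}$, let $\Omega_J$ be the set of $V\in\Omega$ for which all indices in $J$ are good. Let $\Omega_J'$ be its image under digging at $J$. By step 2 this map is injective, so step 4 gives $\mathbb P(\Omega_J')\ge c_1^{|J|}\,\mathbb P(\Omega_J)$. By step 3 the sets $\Omega_J'$ are disjoint. Every $V\in\Omega$ has at least $m/2$ good indices, and hence
$$1\ge\sum_Jc_1^{|J|}\,\mathbb P(\Omega_J)\ge(1+c_1)^{m/2}\,\mathbb P(\Omega).\qquad∎$$

**Proof of Theorem 2.2.** First let $k\ge\ell_0$. Take the least $m$ with $L^m\ge k^5$ and $e^{-\gamma m}\le1/k$. Then $k\le\ell\le k^C$. If $\ell>n^{1/10}$, then $n\le k^C$ and both bounds of the theorem are trivial.

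Otherwise we apply Lemma 3.1 and Propositions 3.4 and 4.2. With probability at least $1-C/k$, the instance is $k$-isolated, is $\ell$-typical, and has a moat at some scale $r_i$. A point $z\in Z$ with $\|z\|^2\ge f^*-k$ satisfies
$$h(\hat z)\ge\|z\|\ge R-k/R\ge R-k^3/n.$$
So $\hat z\in\operatorname{Cap}(p,k^5)\subseteq\operatorname{Cap}(p,r_i)$. By Lemma 4.1, the cells of all points of $B_k$ lie in $\operatorname{Cap}(p,\ell)$.

This cap has measure $O((\ell/n)^{d-1})$. It is met only by the $O(\ell)$ hyperplanes of the band, so it meets $O(\ell^{d-1})$ cells. This proves both bounds with probability at least $1-C/k$.

For arbitrary $k\ge2$, apply this result to $k^a$, where the constant $a$ satisfies $2^a\ge\ell_0$ and $2^{a-1}\ge C$, and use $B_k\subseteq B_{k^a}$. ∎

## 5 Large basins

We now prove part 2 of Theorem 2.1. It follows from the next proposition by taking $\ell=k^a$ with a large constant $a$.

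**Proposition 5.1** *For $\ell_0\le\ell\le n^{1/10}$, we have $\mathbb P(|B|>\lambda\ell^{1/5})\ge\ell^{-C}$.*

The idea is to push the hyperplanes away from $p^*$, at each scale just far enough to remove all competing sinks.

**Proof.** Let $V$ be $\ell$-typical and $p=p^*$. Let $\rho_0<\dots<\rho_m$ be the powers of two in $[C_1\ln\ell,\sqrt\ell\,]$, where $C_1\ge1$ is chosen below. Put $\rho=\rho_{m-1}\ge\sqrt\ell/4$ and $g_i=\lfloor Y(\rho_i)\rfloor+1$. By (3.3), $\sum g_i^2\le K_2\ln\ell$, with $K_2$ independent of $C_1$. Define
$$\varepsilon_i=\frac{20}{\kappa}\max_{i\le i'\le m}\frac{g_{i'}}{\sqrt{\rho_{i'}}},\qquad a_i=\varepsilon_i\rho_i\quad(i<m),\qquad a_m=0.$$
Choose $C_1$ so that all $\varepsilon_i\le1/4$. Bounding the squared maximum by a sum, we get
$$\sum_ia_i^2/\rho_i\le C\sum_ig_i^2\le C\ln\ell.\tag{5.1}$$

Let $a(\cdot)$ equal $a_0$ on $[0,\rho_0]$, interpolate linearly between the values $a(\rho_i)=a_i$, and vanish beyond $\rho_m$. Its slopes lie in $[-1/4,1/2]$, and $a\ge1$ on $[0,\rho]$. As the $\varepsilon_i$ do not increase, $a(s)\ge\varepsilon_is$ on $[0,\rho_i]$ for $i<m$.

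Obtain $V'$ by applying the odd injective map
$$s\mapsto s+\operatorname{sgn}(s)\,a(|s|)$$
to all offsets. Primes refer to the new instance. No two of its generators are parallel, and (3.2) holds. In particular $|(z_p',y)|\le2\|y\|$ for $y\in p^\perp$.

*1. There is no competing sink near $p$.* For $t\ge0$ and a unit vector $e\in p^\perp$, let
$$G(t,e)=\sum\bigl\{|(b_j,e)|:\ |s_j|<t\operatorname{sgn}(s_j)(b_j,e)\bigr\}.$$
As a function of $(s,b)$, the summand has values in $[0,1]$ and $\mu$-integral $\kappa t$. The part with $s>0$ of its superlevel set at height $\zeta$ is the disjoint union of
$$\{0<s\le t\zeta,\ (b,e)>\zeta\}\quad\text{and}\quad\{t\zeta<s\le t,\ t(b,e)>s\}.$$
These are test sets, and the part with $s<0$ is similar. Hence
$$|G(t,e)-\kappa t|\le4g_i\sqrt{\rho_i}\qquad(t\le\rho_i).\tag{5.2}$$

For $a_0\le t\le\rho_0$, we have $G'(t,e)\le G(t-a_0,e)$. For $\rho_{i-1}<t\le\rho_i$ with $1\le i<m$, we have
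$$G'(t,e)\le G\bigl(t/(1+\varepsilon_i),e\bigr)\le G(t-2a_i/5,e).$$
Since $\kappa a_i\ge20g_i\sqrt{\rho_i}$, the bound (5.2) gives
$$G'(t,e)\le\kappa t-4\qquad(a_0\le t\le\rho).$$

Let $z$ be a sink of the new zonotope. Every edge leaving $z$ has a negative inner product with $z$. So $\hat z$ lies in the cell of $z$, and $\|z\|=h'(\hat z)$.

Suppose that $\hat z=u(te)$ with $a_0\le t\le\rho$. Summing over the hyperplanes that separate $\hat z$ from $p$, we find
$$(z,e)\le(z_p',e)+G'(t,e)\le\kappa t-2.$$
But regularity and (3.2) give $(z,e)=\|z\|\,t/(n\,w(te))\ge\kappa t-1$, a contradiction. If $t<a_0$, no hyperplane separates $\hat z$ from $p$. So $z_p'$ is the only possible sink with direction in $\operatorname{Cap}(p,\rho)$.

*2. All other sinks are low.* Let $u=u(te)$ with $\rho\le t\le\ell^5$. None of the terms $\omega$ in (2.3) increases from $V$ to $V'$. If $j$ is counted in $G(\rho/2,e)$, its term decreases by at least $|(b_j,e)|-O(1/n)$, by (2.4) and $a(|s_j|)\ge1$. Also $(z_p'-z_p,te)=O(\ell^7/n)=o(1)$. Using (2.5), (3.2) and (5.2), we obtain
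$$n\,(h'(u)-h'(p))\le n\,(h(u)-h(p))-G(\rho/2,e)+o(1)\le-\kappa\rho/4.$$
Outside $\operatorname{Cap}(p,\ell^5)$, the same final bound follows from isolation and (3.2).

Thus every sink other than $z_p'$ has norm at most $h'(p)-\kappa\rho/(4n)$, whereas $\|z_p'\|\ge h'(p)$. So $z_p'$ is the unique optimum, and its direction lies in $\operatorname{Cap}(p,\rho)$. Its basin contains every extreme point of norm greater than $h'(p)-\kappa\rho/(4n)$.

*3. The basin is large.* Take $r=\rho_i$ with $\ell^{1/5}\le r<2\ell^{1/5}$. At least $2\lambda r-g_i\sqrt r\ge\lambda r$ generators have $|s_j|\le r$. Their new offsets are at most $5r/4$ in absolute value, so their hyperplanes pass through the interior of $\operatorname{Cap}(p,2r)$. More than $\lambda r$ cells therefore meet this cap.

On the cap, (2.3) gives
$$n\,h'(u)\ge n\,h'(p)-O(r^2)>n\,h'(p)-\kappa\rho/4.$$
By (2.1) and step 2, the extreme points of all these cells belong to the basin.

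*4. The cost in probability.* Let $\sigma_i=(a_{i+1}-a_i)/\rho_i$, and let $N_i$ be the number of offsets with $\rho_i<|s_j|\le\rho_{i+1}$. Then $N_i=2\lambda\rho_i+O(g_{i+1}\sqrt{\rho_i})=O(\rho_i)$. For a fixed sequence $(g_i)$ and a fixed $p$, the logarithm of the Jacobian of $V\mapsto V'$ is
$$\sum_{i<m}N_i\ln(1+\sigma_i)\ge\sum_{i<m}N_i(\sigma_i-\sigma_i^2)\ge-2\lambda a_0-C\sum_i\bigl(g_i^2+a_i^2/\rho_i\bigr)\ge-C\ln\ell.$$
Here we used (5.1) and $a_0\le\rho_0\le2C_1\ln\ell$.

Typical instances have probability at least $1/2$. There are at most $2^{K_2\ln\ell}$ sequences of positive integers with sum at most $K_2\ln\ell$. So one sequence $(g_i)$ occurs on a set of typical instances of probability at least $\ell^{-C}$.

Split this set according to $p^*$. On each part the map $V\mapsto V'$ is injective, with Jacobian at least $\ell^{-C}$. By step 2, each $V'$ comes from at most $O(\ell^{d-1})$ parts. The image therefore has probability at least $\ell^{-C}$. ∎

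## 6 Concluding Remarks

Our results concern exact optimization and optimization up to a small additive error. In a regular instance, every extreme point has value $(1-O(n^{-1/4}))f^*$, so the relative error of the heuristic is small. The exponent $A$ given by the proof is very large. The theorems are therefore consistent with the success rates observed in [8] for $n\le70$.

Two restrictions matter. The walks must stay on extreme points of $Z$, so sequences of bit flips through the interior of $Z$ are not covered. The proof also uses isotropy, which makes the mean of $h$ constant on the sphere. It says nothing about distributions with a preferred direction.

Theorem 2.1 places the tail of $|B|$ between two powers of $k$. We do not know whether $|B|$ converges in distribution as $n\to\infty$, or whether its tail has an exact exponent. It would be interesting to settle this even for $d=2$.
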